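# Lossless noise for private fair classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair classifiers need a sensitive attribute at training time, and a standard way to share that attribute safely is to flip it at random. A learner can remove the resulting bias, but the added variance can multiply the required sample size by about $4/\varepsilon^2$ at a small privacy level $\varepsilon$. We ask whether this cost is necessary when the data holder does not know which models will be trained. It is not. We give one $\varepsilon$-differentially private release of a categorical attribute that reproduces the clean sample's mean-difference scores to within $o(n^{-1/2})$, for every data distribution and uniformly over every bounded Donsker class of models. Existing fair learners use it after rescaling their tolerance. We determine exactly which noise matrices can be realised in this way. For general attributes we prove a zero–infinity law. If the group definitions lie in a separable reproducing kernel Hilbert space with a bounded kernel, privacy has no first-order cost. Otherwise no private release attains even the rate $n^{-1/2}$.

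## 1 Introduction

Training a classifier to treat groups equally usually requires a record of who belongs to which group. That record is often the most sensitive column of a dataset. Lamy et al. (2019) proposed a simple remedy. The data holder flips each binary attribute independently with probability $\rho<1/2$ and publishes the result. This is $\varepsilon$-differentially private when $\rho\ge 1/(1+e^\varepsilon)$, and it multiplies every mean-difference score by a common factor. Any learner that constrains such a score can then be run with a rescaled tolerance. The holder acts once and need not know how the data will be used.

The scaling identity, however, concerns distributions. On a sample of size $n$, the flips add an error of the same order as the sampling error, and rescaling amplifies it. For two balanced groups, recovering the clean precision can take $(1-2\rho)^{-2}$ times as much data. The known general ways of avoiding this cost require the statistic or the model class to be chosen before the release.

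This raises a basic question. *Can one private release be as good as the true attribute, for every data distribution and every model class chosen afterwards?* Our contributions are as follows.

**(C1)** For categorical attributes, it can. Suitably correlated flips make the scaling identity hold *on the sample*, up to $o(n^{-1/2})$ (Theorem 1). To first order, fair classification on the released data is then fair classification on the clean data (Corollary 2). We assume nothing about how the attribute depends on the features.

**(C2)** A noise matrix can be realised in this lossless way if and only if its own privacy level is strictly below $\varepsilon$ (Theorem 4). Thus the variance of the noise can be removed, but the need to rescale cannot.

**(C3)** For arbitrary attributes, such as age or income, we characterise the families of groups that admit a lossless release. For every other family, no private release attains the rate $n^{-1/2}$ (Theorem 5).

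As in the data-release scenario of Lamy et al., the holder is trusted and only the attribute is protected. Our results are theoretical. The main guarantee is asymptotic, and §4.4 says what holds at a given sample size.

We discuss earlier work in §2 and fix notation in §3. Categorical attributes are treated in §4 and general attributes in §5. All proofs are in Appendix A.

## 2 Related work

### 2.1 Fair learning with noisy or private attributes

Mozannar et al. (2020) extended the approach of Lamy et al. to $k$ groups. They gave a two-step learner whose bounds grow with $(k-2+e^\varepsilon)/(e^\varepsilon-1)$. Wang et al. (2020) and Celis et al. (2021) treat other noise models and fairness measures. Independent randomised response (Warner, 1965) is also used in deployed fairness measurement (Osoba et al., 2026). No locally private protocol can be lossless, since even a single count incurs error of order $\sqrt n$ (Chan et al., 2012). Jagielski et al. (2019) use a trusted holder, as we do, but release one trained classifier.

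### 2.2 Private data release

Privacy can be free to first order when the task is known in advance. Smith (2011) showed this for a broad class of asymptotically normal statistics. Muthukrishnan and Nikolov (2012) answer the counting queries of a given VC class with error $o(\sqrt n)$, under approximate privacy. Their mechanism is built from that class.

The closest mechanisms that do not depend on the model class are those of Esfandiari et al. (2022) and Javanmard et al. (2025). They resample labels from a private estimate of the label distribution in each cluster. Their guarantees retain a bias or variance penalty that depends on the quality of the clusters. Our last step also resamples within blocks, but from a distribution chosen to cancel noise already drawn. This is why we need no homogeneity assumption.

Several ingredients come from elsewhere. Reconciling noisy counts at two resolutions appears in Hay et al. (2010), and fine stratification is known to give efficient experiments (Bai et al., 2023). In §5 we use a Gaussian version of the one-bit randomiser of Duchi et al. (2018), and our information bound is modelled on theirs for local privacy. Factorisation through Hilbert space governs local query release (Edmonds et al., 2020). Our converse applies to *central* mechanisms, and exhibits one fixed distribution and one fixed classifier on which the mechanism fails.

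## 3 Background and notation

Table 1 lists the main symbols.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $W=(X,Y)$ | public instance and target | $T$ | noise matrix |
| $A,\ \tilde A$ | true and released attribute | $\varepsilon(T)$ | privacy level of $T$ |
| $D$ | distribution of $(W,A)$ | $\Delta_n,\ \tilde\Delta_n$ | clean and noisy mean difference |
| $h$ | bounded function of $W$ | $V_n(h)$ | within-block variance of $h$ |

*Table 1: Notation.*

### 3.1 Fairness-aware classification

The records $(W_i,A_i)$, $i\le n$, are drawn independently from $D$. The public part $W=(X,Y)$ lies in an uncountable standard Borel space $\mathcal W$, such as $\mathbb R^d\times\{0,1\}$. The distribution may be discrete or continuous.

A classifier $f\in\mathcal F$ has empirical risk $L_n(f)\in[0,1]$ and fairness loss $h_f(W)=\bar\ell(f(X),Y)\in[0,1]$. A function $s:\mathcal W\to\{0,1\}$ selects the records to be compared. For a binary attribute, the empirical *mean difference* is
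$$\Delta_n(f)=\operatorname{mean}\{h_f(W_i):s(W_i)=1,A_i=1\}-\operatorname{mean}\{h_f(W_i):s(W_i)=1,A_i=0\}.$$
Demographic parity uses $s=1$, and equality of opportunity uses $s=Y$. A fair learner minimises $L_n(f)$ subject to $|\Delta_n(f)|\le\tau$.

We call a class $\mathcal H$ of measurable functions $\mathcal W\to[-1,1]$ *admissible for $D$* if it is countable and Donsker, meaning that its empirical process obeys the uniform central limit theorem. Countability only avoids measurability questions, and the results extend to pointwise limits. Countable VC classes are admissible for every $D$.

### 3.2 Private releases

A *release* is a sequence of randomised maps $M_n$. The analyst sees the public parts of the records and the output $Z$ of $M_n$. The release is $(\varepsilon,\delta_n)$-*private* if
$$\mathbb P[M_n(w,a)\in E]\le e^\varepsilon\,\mathbb P[M_n(w,a')\in E]+\delta_n$$
for every $w\in\mathcal W^n$, every event $E$, and all attribute vectors $a,a'$ that differ in one entry (Dwork et al., 2006). It is $\varepsilon$-private if $\delta_n=0$. Throughout, $\varepsilon>0$ is fixed.

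## 4 Fairness under balanced noise

### 4.1 Sensitive attribute noise model

Let $A$ take $k$ values. A *noise matrix* $T$ gives the probability $T(b\mid a)$ of reporting $b$ when the truth is $a$. We assume that each $b$ has positive probability for some $a$. Let $\varepsilon(T)\in[0,\infty]$ be the least $x$ such that $T(b\mid a)\le e^xT(b\mid a')$ for all $a,a',b$, or $\infty$ if there is none.

For a released column $\tilde A_1,\dots,\tilde A_n$, define
$$\operatorname{err}_b(h)=\frac1n\sum_{i=1}^n h(W_i)\big(\mathbb 1[\tilde A_i=b]-T(b\mid A_i)\big).$$
This measures how far the sample departs from the noise model. Independent noise makes it of order $n^{-1/2}$. We say that a release *realises $T$ losslessly* if
$$\mathbb E\sup_{h\in\mathcal H}|\operatorname{err}_b(h)|=o(n^{-1/2})$$
for every $b$, every $D$, and every $\mathcal H$ admissible for $D$. The release may not depend on $D$ or $\mathcal H$. If $T$ is invertible, the analyst then recovers all the clean averages $\frac1n\sum_i h(W_i)\mathbb 1[A_i=a]$ to the same accuracy.

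### 4.2 A lossless release

Suppose $\varepsilon(T)<\varepsilon$, so that all entries of $T$ are positive. Set
$$\eta=\frac{\varepsilon-\varepsilon(T)}2,\qquad \theta=\min\{\theta_0,n^{-1/4}\},\qquad T^0(b\mid a)=\frac{T(b\mid a)-\theta/k}{1-\theta}.$$
Here $\theta_0\in(0,1/2]$ is small enough that $T^0$ is positive and $\varepsilon(T^0)\le\varepsilon(T)+\eta$ whenever $\theta\le\theta_0$. Fix a Borel injection $\iota:\mathcal W\to[0,1]$. For real features, one can map each coordinate into the unit interval and interleave their digits.

> **Algorithm 1: Balanced randomised response.**
>
> **Input:** records $(w_i,a_i)_{i\le n}$ and a matrix $T$ with $\varepsilon(T)<\varepsilon$.
>
> 1. Sort the records by $\iota(w_i)$, breaking ties by index. Cut them into $K=\lceil n^{1/3}\rceil$ consecutive blocks whose sizes differ by at most one.
> 2. Draw $B_i\sim T^0(\cdot\mid a_i)$ independently.
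> 3. For each block $c$ and value $b$, let $S_c(b)$ be $\sum_{i\in c}T(b\mid a_i)$ plus independent Laplace noise of scale $2/\eta$. Shift the $k$ entries of $S_c$ equally so that they sum to $|c|$.
> 4. Set $q_c(b)=\big(S_c(b)-(1-\theta)\,\#\{i\in c:B_i=b\}\big)/(\theta|c|)$. If an entry is negative, replace $q_c$ by the uniform distribution.
> 5. Independently for each $i$, output $\tilde A_i=B_i$ with probability $1-\theta$. Otherwise output a draw from $q_c$, where $c$ is the block of $i$.

**Theorem 1.** *If $\varepsilon(T)<\varepsilon$, then Algorithm 1 is $\varepsilon$-private and realises $T$ losslessly.*

To see the idea, split $h$ into its block averages and a remainder. Steps 3–5 cancel the noise seen by the block averages. The remainder may shrink arbitrarily slowly, so simply dropping it could cause a bias far above $n^{-1/2}$. Step 2 instead estimates it without bias. It then contributes an error equal to its own size times $n^{-1/2}$, which is enough.

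### 4.3 Algorithmic implications

Let $A$ be binary and let $T$ flip it with probability $\rho\in(1/(1+e^\varepsilon),1/2)$. Write $\tilde\Delta_n$ for the mean difference computed from $\tilde A$, and $\tilde\pi$ for the fraction of selected records with $\tilde A_i=1$. Put
$$\hat\pi=\frac{\tilde\pi-\rho}{1-2\rho},\qquad \hat\lambda=(1-2\rho)\frac{\hat\pi(1-\hat\pi)}{\tilde\pi(1-\tilde\pi)}.$$
This $\hat\lambda$ is the plug-in value of the factor $1-\alpha-\beta$ of Lamy et al.

**Corollary 2.** *Suppose $D(s=1,A=a)>0$ for both $a$, and $\{s\,h_f:f\in\mathcal F\}$ is admissible. Under Algorithm 1,*
$$\omega_n:=\sup_{f\in\mathcal F}\big|\tilde\Delta_n(f)/\hat\lambda-\Delta_n(f)\big|=o_P(n^{-1/2}).$$
*With probability tending to one, every minimiser $\tilde f$ of $L_n$ subject to $|\tilde\Delta_n|\le\hat\lambda\tau$ satisfies*
$$|\Delta_n(\tilde f)|\le\tau+\omega_n,\qquad L_n(\tilde f)\le\inf\{L_n(f):|\Delta_n(f)|\le\tau-\omega_n\}.$$

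The reduction of Lamy et al. can therefore be used unchanged. By linearity, the corollary also holds for random mixtures of classifiers. Suppose mixtures are allowed, $\tau>0$, and some classifier has $\Delta_n=0$, as a constant one does for both criteria above. Mixing it into the clean solution with weight $\omega_n/\tau$ shows that $L_n(\tilde f)$ exceeds the clean optimum by at most $o_P(n^{-1/2})$.

### 4.4 Noise rate and sample complexity

By Corollary 2, the rescaled noisy scores have the same limiting distribution as the clean scores. For comparison, let $A$ be a fair coin independent of $W$, and let $s=1$. The clean score has asymptotic variance $4\operatorname{Var}(h_f)/n$. Independent flips multiply this by $(1-2\rho)^{-2}$. That factor is about $2$ at the rate $\rho=0.15$ used by Lamy et al., above $4.6$ at $\varepsilon=1$, and above $400$ at $\varepsilon=0.1$. Under Algorithm 1 it is $1$.

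For finite $n$, let $\bar h_i$ be the mean of $h$ over the block containing $i$, and put
$$V_n(h)=\frac1n\sum_i\big(h(w_i)-\bar h_i\big)^2.$$

**Proposition 3.** *Let $\varepsilon(T)<\varepsilon$. The following hold on every fixed dataset.*

*(a) There are constants $C,c>0$, depending only on $T$ and $\varepsilon$, such that $|\mathbb P[\tilde A_i=b]-T(b\mid a_i)|\le Ce^{-cn^{1/6}}$ and, for $|h|\le1$,*
$$n\,\mathbb E\operatorname{err}_b(h)^2\le \max_aT(b\mid a)\big(1-T(b\mid a)\big)\,V_n(h)+Cn^{-1/4}.$$

*(b) Given any countable list $\mathcal H_1,\mathcal H_2,\dots$ of binary VC classes, the order in Step 1 can be chosen so that Theorem 1 and (a) still hold, and for every $j$,*
$$\mathbb E\sup_{h\in\mathcal H_j}|\operatorname{err}_b(h)|\le C_j\,n^{-1/2-c_j},$$
*where $C_j,c_j>0$ do not depend on the dataset.*

For symmetric binary noise, independent flips give $n\,\mathbb E\operatorname{err}_b(h)^2=\rho(1-\rho)\frac1n\sum_ih(w_i)^2$. Part (a) replaces this mean square by the within-block variance, which is never larger. Part (b) can cover all linear classifiers, decision trees of each size, and ReLU networks of each architecture with a single release.

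In high dimension, $V_n(h)$ may decay slowly. Some dependence on $h$ is unavoidable, because answering all subset counts to within $o(\sqrt n)$ permits reconstruction of the attributes (Dinur and Nissim, 2003).

### 4.5 The least noise compatible with privacy

Since the holder is trusted, one might hope to use less noise as well. Ideally $T$ would be the identity, giving a synthetic column that needs no correction. This is impossible.

**Theorem 4.** *An $\varepsilon$-private release realising $T$ losslessly exists if and only if $\varepsilon(T)<\varepsilon$. Moreover, if $\varepsilon(T)>\varepsilon$, then for every $\varepsilon$-private release of a column and every positive sequence $r_n\to0$, there are $b$, $D$ and $h:\mathcal W\to\{0,1\}$ for which $\operatorname{err}_b(h)$ is not $O_P(r_n)$.*

For binary flips there are thus three regimes. Below $\rho=1/(1+e^\varepsilon)$, no rate holds for all $D$ and $h$. At that value, independent flips attain $n^{-1/2}$ and no release is lossless. Above it, Algorithm 1 is lossless.

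## 5 General sensitive attributes

Now let $A$ lie in a standard Borel space $\mathcal A$ with a reference probability measure $\mu$. The groups of interest are described by a family $\Phi\subseteq L^2(\mu)$. An indicator describes an ordinary group, and other functions describe graded membership.

The unfairness of $h$ towards $\phi\in\Phi$ is measured by $\operatorname{Cov}(h(W),\phi(A))$. For an indicator, this is the mean difference times $\operatorname{Var}\phi(A)$. The basic quantity to estimate is therefore $\mathbb E[h(W)\phi(A)]$. The holder knows $\Phi$, but not $D$ or $h$.

### 5.1 A zero–infinity law

**Theorem 5.** *The following are equivalent.*

*(i) There is a bounded measurable map $\psi:\mathcal A\to\ell^2$ such that every $\phi\in\Phi$ equals $\langle v_\phi,\psi\rangle$ $\mu$-almost everywhere for some $v_\phi\in\ell^2$.*

*(ii) For every $\varepsilon>0$ there is an $\varepsilon$-private release from which, for each $\phi\in\Phi$, the analyst can compute numbers $\hat\phi_1,\dots,\hat\phi_n$ with*
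$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_ih(W_i)\big(\hat\phi_i-\phi(A_i)\big)\Big|=o(n^{-1/2}).$$
*This holds for every $D$ whose $A$-marginal is absolutely continuous with respect to $\mu$, and every $\mathcal H$ admissible for $D$.*

*(iii) For some $\varepsilon<\infty$ and $\delta_n\to0$ there is an $(\varepsilon,\delta_n)$-private release with the following property. For each $\phi\in\Phi$ and each measurable $h:\mathcal W\to\{0,1\}$, the analyst has an estimator of $\mathbb E[h(W)\phi(A)]$ whose error is $O_P(n^{-1/2})$ whenever $D$ has a bounded density with respect to $D_W\otimes\mu$.*

Here $D_W$ is the law of $W$. Condition (i) says that, up to null sets, $\Phi$ lies in a separable reproducing kernel Hilbert space with a bounded measurable kernel.

There is consequently no intermediate case in which the best release costs a constant factor in samples. If (i) holds, privacy is free to first order at every $\varepsilon$. If it fails, no finite $\varepsilon$ gives the parametric rate. The proof produces a failing distribution whose two marginals are known, so the failure also applies to the covariance.

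### 5.2 Examples

**Corollary 6.**

*(a) A single function $\phi$ satisfies the conditions of Theorem 5 if and only if it is essentially bounded.*

*(b) A family of indicators satisfies them if and only if it is countable up to $\mu$-null sets.*

*(c) For Lebesgue measure on $[0,1]$ and $0<\alpha\le1$, the $\alpha$-Hölder functions satisfy them if and only if $\alpha>1/2$.*

For example, one release of a continuous attribute on $[0,1]$ can be lossless for every bracket with rational endpoints and every Lipschitz weighting. No release attains the parametric rate for every real threshold. For $\alpha\neq1/2$, the embedding fact behind (c) is due to Schölpple and Steinwart (2023), whose random-sign method we use.

## 6 Conclusion and future work

The sample-size cost of publishing a noisy sensitive attribute comes from drawing the noise independently. Balancing it within blocks removes the first-order cost for all distributions and all admissible model classes at once. The rescaling of Lamy et al. remains necessary, and the same gain extends to general attributes exactly under a bounded-kernel condition.

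Theorem 5 treats each $\phi$ separately, and it would be useful to characterise uniformity over infinite families $\Phi$. It also remains to find blocks that make $V_n(h)$ small at practical sample sizes on high-dimensional data, and to measure the gain empirically.

## Appendix A: Proofs of results in the main body

### A.1 Preliminaries

Let $\|\cdot\|_n$ be the empirical $L^2$ norm. With independent standard Gaussians $\gamma_i$, put
$$\Gamma_n(\mathcal G)=\mathbb E_\gamma\sup_{h\in\mathcal G}\Big|n^{-1/2}\sum_i\gamma_ih(w_i)\Big|.$$
We use three standard facts (Ledoux and Talagrand, 1991, Chapters 4, 6 and 14; van der Vaart and Wellner, 1996, Part 2).

**(F1)** An admissible class $\mathcal H$ is totally bounded in $L^2(D)$. Its differences $\mathcal H^{(r)}=\{h-h':\|h-h'\|_{L^2(D)}\le r\}$ satisfy $\lim_{r\to0}\limsup_n\mathbb E\,\Gamma_n(\mathcal H^{(r)})=0$.

**(F2)** For a binary VC class there is $C\ge1$ such that the following hold on every sample, for $0<r\le1$. Every $r$-separated subset in $\|\cdot\|_n$ has at most $(C/r)^C$ members. The differences with $\|h-h'\|_n\le r$ have $\Gamma_n\le Cr\sqrt{\log(2/r)}$. Any $N$ members cut the space into at most $(N+1)^C$ atoms, by Sauer's lemma for the dual class.

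**(F3)** For independent integrable $U_i$, independent uniform signs $\sigma_i$, and any bounded set of vectors $u$,
$$\mathbb E\sup_u\Big|\sum_iu_i(U_i-\mathbb EU_i)\Big|\le2\,\mathbb E\sup_u\Big|\sum_iu_i\sigma_iU_i\Big|.$$
If $|U_i|\le1$, the right side is at most $\sqrt{2\pi}\,\mathbb E\sup_u|\sum_iu_i\gamma_i|$.

Block averaging is an orthogonal projection $\Pi$ of $\mathbb R^n$. Hence $\sqrt{V_n}$ is a seminorm bounded by $\|\cdot\|_n$. Also, $\Pi\gamma$ is centred and independent of $\gamma-\Pi\gamma$, so Jensen's inequality gives
$$\mathbb E_\gamma\sup_{h\in\mathcal G}\Big|n^{-1/2}\sum_i\gamma_i\big(h(w_i)-\bar h_i\big)\Big|\le\Gamma_n(\mathcal G).\tag{1}$$

We now specify the order used in Proposition 3(b). Let $d_j$ be the constant of (F2) for $\mathcal H_j$, and let $N_j=\lfloor K^{2^{-j-1}/d_j}\rfloor-1$. Only finitely many $N_j$ are nonzero. Choose $N_j$ members of $\mathcal H_j$ in turn, each as far as possible in $\|\cdot\|_n$ from those already chosen. All the chosen functions together cut the sample into at most $\prod_j(N_j+1)^{d_j}\le\sqrt K$ *cells*. Sort first by cell and then by $\iota$. This order depends only on $w$. An empty list gives the order in Algorithm 1.

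**Lemma 7.** *For every $D$ and measurable $|h|\le1$, we have $\mathbb EV_n(h)\to0$. For each listed class, $\sup_{h\in\mathcal H_j}V_n(h)\le C_jn^{-c_j}$ on every sample, for some $C_j,c_j>0$.*

*Proof.* Each block has at most $2n/K$ records, and at most $\sqrt K$ blocks meet more than one cell. Among the blocks contained in a given cell, the lengths of the ranges of $\iota$ sum to at most $1$. So if $g:[0,1]\to[-1,1]$ is $L$-Lipschitz,
$$V_n(g\circ\iota)\le 2(1+L^2)/\sqrt K.$$
Since $\iota$ is a Borel injection, $h$ is a Borel function of $\iota$. It can therefore be approximated in $L^2(D)$ by such functions $g\circ\iota$. The first claim follows from
$$\mathbb EV_n(h)\le2\,\mathbb EV_n(g\circ\iota)+2\|h-g\circ\iota\|_{L^2(D)}^2.$$

If the chosen members of $\mathcal H_j$ have covering radius $r$, they are $r$-separated. By (F2), $r\le d_jN_j^{-1/d_j}$ once $N_j\ge1$. Each chosen member is constant on cells, so it has $V_n\le2/\sqrt K$. Thus $V_n(h)\le2r^2+4/\sqrt K$ throughout $\mathcal H_j$. ∎

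**Lemma 8.** *Let $R_n(h)=n^{-1/2}\sum_ih(w_i)e_i$ for random errors $e_i$. Suppose there are $C$ and $\alpha_n\to0$ such that, on every dataset,*
$$\mathbb ER_n(h)^2\le CV_n(h)+\alpha_n,\qquad \mathbb E\sup_{h\in\mathcal G}|R_n(h)|\le C\,\Gamma_n(\mathcal G)+\alpha_n,\tag{2}$$
*for all $|h|\le1$ and all classes $\mathcal G$ bounded by $2$. Then $\mathbb E\sup_{\mathcal H}|R_n|\to0$ for every $D$ and admissible $\mathcal H$. If $\alpha_n$ decays polynomially, so does $\mathbb E\sup_{\mathcal H_j}|R_n|$ for each listed class, uniformly over datasets.*

*Proof.* For an $r$-net $h_1,\dots,h_N$ of $\mathcal H$,
$$\mathbb E\sup_{\mathcal H}|R_n|\le\Big(\sum_{l\le N}\big(C\,\mathbb EV_n(h_l)+\alpha_n\big)\Big)^{1/2}+C\,\mathbb E\Gamma_n(\mathcal H^{(r)})+\alpha_n.$$
Let $n\to\infty$ and then $r\to0$, using Lemma 7 and (F1).

For a listed class, fix the dataset and take the net in $\|\cdot\|_n$. By (F2) and Lemma 7, the bound becomes $O(r^{-C'}n^{-c}+r\sqrt{\log(2/r)})$ for some $C',c>0$. Take $r$ to be a sufficiently small negative power of $n$. ∎

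### A.2 Proofs of Theorem 1 and Proposition 3

*Privacy.* The blocks depend only on $w$. Step 2 is $(\varepsilon(T)+\eta)$-private. Changing one attribute changes the sums in Step 3 by at most $2$ in $\ell^1$, so that step is $\eta$-private. Steps 4 and 5 are post-processing. The total is $\varepsilon(T)+2\eta=\varepsilon$.

*The correction is almost always feasible.* Fix the dataset and a value $b$. Put
$$\xi_i=(1-\theta)\big(\mathbb 1[B_i=b]-T^0(b\mid a_i)\big),\qquad L_c=S_c(b)-\sum_{i\in c}T(b\mid a_i).$$
These variables are independent and centred, and $\mathbb EL_c^2\le8/\eta^2$. Before any replacement in Step 4, the entries of $q_c$ sum to one and
$$q_c(b)=\frac1k+\frac{L_c-\sum_{i\in c}\xi_i}{\theta|c|}.$$
This can be negative only if $\sum_{i\in c}\xi_i>\theta|c|/(2k)$, or one of the block's $k$ Laplace variables exceeds $\theta|c|/(4k)$ in absolute value. By Hoeffding's inequality and the Laplace tail, the probability is at most
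$$e^{-\theta^2|c|/(2k^2)}+k\,e^{-\eta\theta|c|/(8k)}.$$
Since $|c|$ is of order $n^{2/3}$, the event $\mathcal B$ that some replacement occurs has probability at most $Ce^{-c'n^{1/6}}$, for constants $C,c'>0$.

*Decomposition of the error.* Let $\zeta_i$ be $\mathbb 1[\tilde A_i=b]$ minus its conditional mean given Steps 1–4. Conditionally, the $\zeta_i$ are independent, centred and bounded by $1$. Their variances are at most $\theta$, because $\tilde A_i=B_i$ with probability at least $1-\theta$. Outside $\mathcal B$, for $i\in c$,
$$e_i:=\mathbb 1[\tilde A_i=b]-T(b\mid a_i)=\xi_i-\frac1{|c|}\sum_{l\in c}\xi_l+\frac{L_c}{|c|}+\zeta_i.\tag{3}$$
The right side is defined everywhere, is centred, and has bounded second moment. Cauchy–Schwarz gives $|\mathbb Ee_i|\le C\sqrt{\mathbb P(\mathcal B)}$, which is the first claim of Proposition 3(a).

Write $\bar h_c$ for the mean of $h$ on block $c$. Summing (3), we find that outside $\mathcal B$,
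$$\sqrt n\,R_n(h)=\sum_i\big(h(w_i)-\bar h_i\big)\xi_i+\sum_c\bar h_cL_c+\sum_ih(w_i)\zeta_i.\tag{4}$$
The three sums are uncorrelated. With $t=T(b\mid a_i)$, we have $\operatorname{Var}\xi_i=(t-\theta/k)(1-t-\theta+\theta/k)\le t(1-t)$. On $\mathcal B$ we use $|e_i|\le1$. Hence, for $|h|\le1$,
$$\mathbb ER_n(h)^2\le\max_aT(b\mid a)\big(1-T(b\mid a)\big)V_n(h)+\frac{8K}{\eta^2n}+\theta+n\,\mathbb P(\mathcal B).$$
As $R_n=\sqrt n\operatorname{err}_b$, this completes Proposition 3(a).

For a class $\mathcal G$ bounded by $2$, apply (F3) and (1) to the first sum in (4). Bound the second by $2\sum_c|L_c|$, and apply (F3) conditionally to the third. This gives
$$\mathbb E\sup_{\mathcal G}|R_n|\le2\sqrt{2\pi}\,\Gamma_n(\mathcal G)+\frac{2\sqrt8\,K}{\eta\sqrt n}+2\sqrt n\,\mathbb P(\mathcal B).$$
So (2) holds with $\alpha_n=O(n^{-1/6})$. Lemma 8 yields Theorem 1 and Proposition 3(b). ∎

### A.3 Proof of Corollary 2

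Let $P_n$ and $\operatorname{Cov}_n$ denote the mean and covariance over the selected records, and put $\pi_n=P_n[A]$. The selected fraction converges to a positive constant, and $\pi_n$ converges to a point of $(0,1)$. Theorem 1 gives
$$P_n[h\tilde A]=\rho P_n[h]+(1-2\rho)P_n[hA]+o_P(n^{-1/2}),$$
uniformly over $h=h_f$ and $h=1$. It follows that $\hat\pi=\pi_n+o_P(n^{-1/2})$ and, uniformly,
$$\operatorname{Cov}_n(h_f,\tilde A)=(1-2\rho)\operatorname{Cov}_n(h_f,A)+o_P(n^{-1/2}).$$
The first claim now follows by comparing
$$\Delta_n(f)=\frac{\operatorname{Cov}_n(h_f,A)}{\pi_n(1-\pi_n)}\qquad\text{and}\qquad\frac{\tilde\Delta_n(f)}{\hat\lambda}=\frac{\operatorname{Cov}_n(h_f,\tilde A)}{(1-2\rho)\hat\pi(1-\hat\pi)}.$$
With probability tending to one, $\hat\lambda>0$. The noisy feasible set then lies between the clean feasible sets with tolerances $\tau-\omega_n$ and $\tau+\omega_n$. The objective $L_n$ does not involve the attribute, so the second claim follows. ∎

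### A.4 Proof of Theorem 4

Theorem 1 gives sufficiency. Suppose $\varepsilon(T)\ge\varepsilon$. Choose $a,a',b$ with $T(b\mid a)>0$ and
$$\beta:=T(b\mid a)-e^\varepsilon T(b\mid a')\ge0,$$
taking $\beta>0$ if $\varepsilon(T)>\varepsilon$. Identify $\mathcal W$ with $[0,1]$ by a Borel isomorphism. Assume that an $\varepsilon$-private release has $\operatorname{err}_b(h)=O_P(r_n)$ for all $D$ and all binary $h$. We may assume $r_n\ge n^{-1/2}$.

*Step 1: the guarantee is uniform on some interval.* Consider measurable pairs $(\pi,h):[0,1]\to\{0,\frac12,1\}\times\{0,1\}$, up to null sets. They form a complete metric space, with distance equal to the measure of the set where two pairs differ. Under $D_\pi$, let $W$ be uniform, and let $A=a$ with probability $\pi(W)$ and $A=a'$ otherwise. Put
$$F_j=\big\{(\pi,h):\ \mathbb P_{D_\pi}[|\operatorname{err}_b(h)|>jr_n]\le\tfrac1{10}\ \text{ for all }n\ge j\big\}.$$
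Two pairs at distance $u$ can be coupled so that all the triples $(W_i,A_i,h(W_i))$ agree with probability at least $1-nu$. Hence each $F_j$ is closed. The $F_j$ cover the space, so by Baire's theorem one of them contains a ball. There are thus $j$, a pair $(\pi_0,h_0)$ and an interval $I$ such that every modification of that pair on $I$ lies in $F_j$.

*Step 2: the bound transfers to a random attribute.* For $x\in\{a,a'\}$, let
$$N_x=\#\{i:W_i\in I,\ A_i=x\},\qquad C_x=\#\{i:W_i\in I,\ A_i=x,\ \tilde A_i=b\}.$$
Modify $\pi_0$ to a function $\pi$ that is $\{0,1\}$-valued on $I$. Apply the bound defining $F_j$ with $h$ equal to $0$, $\pi$ and $1-\pi$ on $I$, and subtract. For $n\ge j$, with probability at least $7/10$,
$$|C_x-T(b\mid x)N_x|\le2jnr_n\quad\text{for both }x.\tag{5}$$

Let $D^*$ have $\pi=\frac12$ on $I$ and $\pi=\pi_0$ elsewhere. Split $I$ into many equal pieces and set $\pi$ to $0$ or $1$ on each by an independent fair coin. For fixed $n$, the resulting law of the data tends to $(D^*)^n$ in total variation as the pieces shrink. So (5) also has probability at least $7/10$ under $D^*$.

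Work under $D^*$ from now on, and put $\Xi=C_a-e^\varepsilon C_{a'}$. Since $N_x=n|I|/2+O_P(\sqrt n)$, there is a constant $C$ such that, for all large $n$,
$$\mathbb P\big[\Xi\ge n|I|\beta/2-Cnr_n\big]\ge1/2.\tag{6}$$

*Step 3: privacy bounds $\Xi$.* We use binomial domination, as in Steinke et al. (2023). Let $J=\{i:W_i\in I,\tilde A_i=b\}$. Let $\mathcal S$ be the $\sigma$-field generated by all the $W_i$, all the $\tilde A_i$, and $(A_i)_{i\notin J}$.

For $W_i\in I$, privacy and Bayes' rule bound the probability of $A_i=a$, given all other data and the release, by $e^\varepsilon/(1+e^\varepsilon)$. Reveal the attributes in $J$ one at a time. This shows that, given $\mathcal S$, the count $C_a$ is stochastically dominated by $\mathrm{Bin}(|J|,e^\varepsilon/(1+e^\varepsilon))$. Therefore $\Xi=(1+e^\varepsilon)C_a-e^\varepsilon|J|$ is conditionally dominated by a sum of $|J|$ i.i.d. centred variables of variance $e^\varepsilon$.

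If $\beta>0$, this contradicts (6) by Chebyshev's inequality. That settles the case $\varepsilon(T)>\varepsilon$.

*Step 4: the boundary case.* Let $\beta=0$ and suppose the release is lossless, so that we can take $r_n=n^{-1/2}$. Losslessness for $D^*$ and $h=\mathbb 1_I$ gives
$$|J|=T(b\mid a)N_a+T(b\mid a')N_{a'}+o_P(\sqrt n).$$
The quantities $|J|$, $N_a+N_{a'}$ and $N_a-C_a$ are $\mathcal S$-measurable, and $T(b\mid a)\ne T(b\mid a')$. Solving for $C_a$ gives $\Xi=d_n+o_P(\sqrt n)$ with $d_n$ $\mathcal S$-measurable. Also, $|J|\ge cn$ with probability tending to one, for some $c>0$.

Fix $R>0$. By Step 3 and the central limit theorem, there is $c_R>0$ such that $\mathbb P[\Xi\le-(R+1)\sqrt n\mid\mathcal S]\ge c_R$ whenever $n$ is large and $|J|\ge cn$. Consequently
$$c_R\,\mathbb P\big[d_n>-R\sqrt n,\ |J|\ge cn\big]\le\mathbb P\big[|\Xi-d_n|>\sqrt n\big]\to0.$$
As $R$ is arbitrary, $\Xi/\sqrt n\to-\infty$ in probability. This contradicts (6). ∎

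### A.5 Proof of Theorem 5

**(i) implies (ii).** After rescaling and adding a coordinate, we may assume $\|\psi(a)\|=1$ for every $a$. Use the blocks of Algorithm 1 and put $m=\lceil\log(n+1)\rceil$.

Let $G_1,\dots,G_n$ be public, independent sequences of standard Gaussians. For each fixed $v\in\ell^2$, the series $\langle G_i,v\rangle$ converges almost surely. Set it to zero when it does not, and put $\operatorname{sign}0=1$. Release the following:

- For each $i$, the sign $B_i$ of $\langle G_i,\psi(a_i)\rangle$, flipped with probability $1/(1+e^{\varepsilon/2})$.
- For each block $c$, the vector $S_c$ formed by adding $L_c$ to the first $m$ coordinates of $\sum_{i\in c}\psi(a_i)$. Here $L_c$ has independent Laplace entries of scale $4\sqrt m/\varepsilon$.

The block sums have $\ell^1$ sensitivity at most $2\sqrt m$, so each part is $\varepsilon/2$-private.

Put $\kappa=\sqrt{2/\pi}\tanh(\varepsilon/4)$ and $U_i(v)=B_i\langle G_i,v\rangle/\kappa$. Decomposing $v$ along $\psi(a_i)$ shows that $\xi_i(v):=U_i(v)-\langle v,\psi(a_i)\rangle$ is centred. Its variance is at most $\|v\|^2/\kappa^2$.

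For $\phi=\langle v,\psi\rangle$, write $v=v'+v''$, where $v'$ keeps the first $m$ coordinates. For $i\in c$ define
$$\hat\phi_i=U_i(v)-\frac1{|c|}\sum_{l\in c}U_l(v')+\frac{\langle v',S_c\rangle}{|c|}.$$
With $e_i=\hat\phi_i-\langle v,\psi(a_i)\rangle$, we obtain
$$\sqrt n\,R_n(h)=\sum_i\big(h(w_i)-\bar h_i\big)\xi_i(v')+\sum_ih(w_i)\xi_i(v'')+\sum_c\bar h_c\langle v',L_c\rangle.$$
Hence, for $|h|\le1$,
$$\mathbb ER_n(h)^2\le\frac{3\|v\|^2}{\kappa^2}V_n(h)+\frac{3\|v''\|^2}{\kappa^2}+\frac{96Km\|v\|^2}{\varepsilon^2n},$$
and the last two terms tend to zero. For an independent uniform sign $\sigma_i$, the variable $\sigma_iU_i(u)$ is exactly $N(0,\|u\|^2/\kappa^2)$. So (F3) and (1) give, for $\mathcal G$ bounded by $2$,
$$\mathbb E\sup_{\mathcal G}|R_n|\le\frac{4\|v\|}\kappa\Gamma_n(\mathcal G)+\frac{2K\sqrt{32m}\,\|v\|}{\varepsilon\sqrt n}.$$
Lemma 8 proves (ii), since $\phi(A_i)=\langle v,\psi(A_i)\rangle$ almost surely.

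**(ii) implies (iii).** Use the estimator $\frac1n\sum_ih(W_i)\hat\phi_i$. A bounded density gives $\mathbb E\phi(A)^2<\infty$, so the clean average has error $O_P(n^{-1/2})$.

**(iii) implies (i).** Identify $\mathcal W$ with $[0,1]$, and write $\mathbf W=(W_1,\dots,W_n)$. We first construct $\psi$ from the release. We then show that the release fails on every $\phi$ that $\psi$ does not represent up to a constant.

Let $\mathcal U$ be the rational span of the functions $\mathbb 1_E-\mu(E)$, with $E$ in a countable algebra generating the Borel sets of $\mathcal A$. It is dense in the space $L^1_0(\mu)$ of integrable functions with mean zero. For a dyadic interval $I$, let $\chi_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Let $\mathcal Q$ be the countable set of finite sums
$$p(w,a)=1+\sum_l\chi_{I_l}(w)g_l(a),\qquad g_l\in\mathcal U,\quad\|p-1\|_\infty<\tfrac12.$$
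Every $p$ in the uniform closure $\overline{\mathcal Q}$ is a density with respect to $\mathrm{Leb}\otimes\mu$, with marginals $\mathrm{Leb}$ and $\mu$. Write $\mathsf P_{n,p}$ for the resulting law of $(\mathbf W,Z)$.

*Step 1: a quadratic form bounded by privacy.* For $p\in\mathcal Q$ and $g\in\mathcal U$, define
$$\hat g_i=\mathbb E_p\Big[\frac{g(A_i)}{p(W_i,A_i)}\,\Big|\,\mathbf W,Z,A_{-i}\Big],\qquad Q_{n,p}(g)=\frac1n\sum_i\mathbb E_p\,\hat g_i^2.$$
Fix $\mathbf W$ and $A_{-i}$. Let $M_a$ be the law of $Z$ when $A_i=a$, and put $\bar M=\int p(W_i,a)M_a\,d\mu(a)$. Then $\hat g_i$ is the density of $\nu=\int g(a)M_a\,d\mu(a)$ with respect to $\bar M$.

Privacy gives $|M_a(E)-\bar M(E)|\le(e^\varepsilon-1)\bar M(E)+\delta_n$. Since $\int g\,d\mu=0$,
$$|\nu(E)|\le u\,\bar M(E)+\delta_n\|g\|_1,\qquad u:=(e^\varepsilon-1)\|g\|_1.$$
Taking $E=\{\hat g_i>u\}$ and $E=\{\hat g_i<-u\}$ gives $\mathbb E(|\hat g_i|-u)_+\le2\delta_n\|g\|_1$. Now $|\hat g_i|\le2\|g\|_\infty$, and $x^2\le u^2+2|x|(|x|-u)_+$ for every real $x$. Therefore
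$$Q_{n,p}(g)\le(e^\varepsilon-1)^2\|g\|_1^2+8\delta_n\|g\|_\infty\|g\|_1.\tag{7}$$

*Step 2: the feature map.* By (7) and a diagonal argument, there is an infinite set $\mathcal N$ of sample sizes along which $Q_{n,p}(g)$ converges to a limit $Q_p(g)$, for all $p\in\mathcal Q$ and $g\in\mathcal U$. Enumerate $\mathcal Q$ as $p_1,p_2,\dots$ and put $Q=\sum_j2^{-j}Q_{p_j}$.

This is a nonnegative quadratic form with $Q(g)\le(e^\varepsilon-1)^2\|g\|_1^2$, so it extends continuously to $L^1_0(\mu)$. The associated Hilbert space is separable. Hence there is a bounded linear map $S:L^1(\mu)\to\ell^2$ with $\|Sg\|^2=Q(g-\int g\,d\mu)$.

Each coordinate of $S$ is integration against some $\psi_l\in L^\infty(\mu)$. For every finitely supported rational $v$, we have $\|\sum_lv_l\psi_l\|_\infty\le\|S\|\|v\|$. Thus $\psi=(\psi_l)$ has norm at most $\|S\|$ outside one null set, on which we set it to zero.

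Fix $\phi\in\Phi$. Suppose that $|\int g\phi\,d\mu|\le C\sqrt{Q(g)}$ on $\mathcal U$ for some $C$. Then $Sg\mapsto\int g\phi\,d\mu$ extends to a bounded linear functional. So for some $v\in\ell^2$,
$$\int g\phi\,d\mu=\langle v,Sg\rangle=\int g\,\langle v,\psi\rangle\,d\mu\qquad\text{for all }g\in\mathcal U.$$
It follows that $\phi-\langle v,\psi\rangle$ is constant almost everywhere. If this happens for every $\phi\in\Phi$, adding a constant coordinate to $\psi$ proves (i).

Otherwise, by rational rescaling, there is $\phi\in\Phi$ such that
$$\text{for every }R>0\text{, some }g\in\mathcal U\text{ has }\ Q(g)\le1/R\ \text{ and }\int g\phi\,d\mu\ge R.\tag{8}$$
We show that (8) contradicts (iii).

*Step 3: perturbations that the release cannot detect.* Fix $p\in\mathcal Q$, $g\in\mathcal U$ and a dyadic interval $I$. Split $I$ into $N$ equal dyadic pieces $I_l$. For $z\in\{\pm1\}^N$ and a rational $t\in[1/(2\sqrt n),1/\sqrt n]$, put
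$$r_z=\sum_lz_l\chi_{I_l},\qquad p_z(w,a)=p(w,a)+t\,r_z(w)g(a).$$
For large $n$, all the $p_z$ lie in $\mathcal Q$, whatever $N$ is. We claim that, for uniform $z$,
$$\mathbb E_z\,\mathrm{TV}(\mathsf P_{n,p_z},\mathsf P_{n,p})\le\sqrt{Q_{n,p}(g)/2}+n^2/N.\tag{9}$$

The law of $\mathbf W$ is the same under all these densities. Except with probability $n^2/N$, no piece $I_l$ contains two sample points. Fix such a value $\mathbf w$. Then $(r_z(w_i))_i$ has the law of $(\sigma_i\mathbb 1_I(w_i))_i$, for independent uniform signs $\sigma_i$.

Consider the joint law of $\sigma$, the attributes and $Z$. The attributes and $Z$ have the same law as under $p$, given $\mathbf w$. Given the attributes, the signs are independent of each other and of $Z$, with means $t\,\mathbb 1_I(w_i)g(A_i)/p(w_i,A_i)$. The chain rule for mutual information and data processing give
$$\mathrm I(\sigma;Z)=\sum_i\mathrm I(\sigma_i;Z,\sigma_{<i})\le\sum_i\mathrm I(\sigma_i;Z,A_{-i})\le t^2\sum_i\mathbb E_p[\hat g_i^2\mid\mathbf W=\mathbf w].$$
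The last step uses the fact that a sign with mean $x$ has relative entropy at most $x^2$ from a uniform sign. Pinsker's inequality, followed by Jensen's inequality over $\mathbf w$, proves (9).

*Step 4: one bad classifier.* Put $\vartheta(h,p)=\iint h(w)\phi(a)p(w,a)\,dw\,d\mu(a)$. The measurable functions $h:[0,1]\to\{0,1\}$ form a complete space in the $L^1$ metric. For $p\in\mathcal Q$ and $j\ge1$, let $O_{p,j}$ consist of those $h$ for which some $n\ge j$ and $p'\in\mathcal Q$ satisfy
$$\|p'-p\|_\infty<1/j,\qquad\mathrm{TV}(\mathsf P_{n,p'},\mathsf P_{n,p})\le\tfrac14,\qquad|\vartheta(h,p')-\vartheta(h,p)|>j/\sqrt n.\tag{10}$$
This set is open. Only the last condition involves $h$, and $\vartheta$ is continuous in $h$.

It is also dense. Take any $h_0$ and an arbitrarily short dyadic interval $I$. Since $Q_p$ is at most a constant multiple of $Q$, (8) provides $g$ with $Q_p(g)<1/50$ and $\int g\phi\,d\mu>4j/|I|$. Take $n\in\mathcal N$ large, and then $N$ large. By (9), some $p'=p_z$ meets the first two conditions in (10). Let $h=\mathbb 1[r_z=1]$ on $I$ and $h=h_0$ elsewhere. Then $\|h-h_0\|_1\le|I|$ and
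$$\vartheta(h,p')-\vartheta(h,p)=t\,\frac{|I|}2\int g\phi\,d\mu>\frac j{\sqrt n}.$$
By Baire's theorem, some $h$ belongs to every $O_{p,j}$. Fix it.

*Step 5: one bad distribution.* Let $\hat\vartheta_n$ be the estimators that (iii) provides for this $h$ and $\phi$. Put
$$F_j=\big\{p\in\overline{\mathcal Q}:\ \mathsf P_{n,p}\big[|\hat\vartheta_n-\vartheta(h,p)|>j/\sqrt n\big]\le\tfrac13\ \text{ for all }n\ge j\big\}.$$
Each $F_j$ is closed, because $\vartheta(h,p)$ is continuous in $p$ and $\mathsf P_{n,p}$ is continuous in total variation. By (iii), these sets cover the complete space $\overline{\mathcal Q}$. So some $F_j$ contains the ball of radius $1/j'$ around some $p\in\mathcal Q$, where we may take $j'\ge2j$.

Since $h\in O_{p,j'}$, there are $n\ge j'$ and $p'\in F_j$ satisfying (10) with $j'$ in place of $j$. The events
$$\{|\hat\vartheta_n-\vartheta(h,p)|\le j/\sqrt n\}\quad\text{and}\quad\{|\hat\vartheta_n-\vartheta(h,p')|\le j/\sqrt n\}$$
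are disjoint. They have probability at least $2/3$ under $\mathsf P_{n,p}$ and $\mathsf P_{n,p'}$ respectively. The total variation distance is therefore at least $1/3$, contradicting (10). ∎

### A.6 Proof of Corollary 6

We check condition (i) of Theorem 5. Write $B=\sup_a\|\psi(a)\|$. Every representation satisfies $\|\phi\|_{L^\infty(\mu)}\le B\|v_\phi\|$.

(a) This inequality gives necessity. For sufficiency, take $\psi$ to be a bounded version of $\phi$.

(b) For countably many sets $E_l$, take $\psi=(2^{-l}\mathbb 1_{E_l})_l$. Conversely, indicators that differ on a set of positive measure have representing vectors at distance at least $1/B$. Since $\ell^2$ is separable, there are only countably many of them.

(c) Let $\Lambda_{jl}$ be the tent of height one on the $l$-th dyadic interval of length $2^{-j}$. By dyadic linear interpolation, an $\alpha$-Hölder function is an affine function plus $\sum_{j,l}c_{jl}\Lambda_{jl}$, with $|c_{jl}|\le C2^{-j\alpha}$. The map
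$$\psi(a)=\big(1,\ a,\ (\Lambda_{jl}(a)/(j+1))_{j,l}\big)$$
is bounded, and $\sum_{j,l}(j+1)^2c_{jl}^2<\infty$ when $\alpha>1/2$. This proves sufficiency.

For necessity it suffices to exclude $\alpha=1/2$. Suppose (i) holds, and choose each $v_\phi$ of minimal norm. The map $\phi\mapsto v_\phi$ is linear on the Hölder space and has a closed graph, so it is bounded. Consider
$$\phi=\sum_{j<m}\sum_l\pm2^{-j/2}\Lambda_{jl}.$$
Level $j$ contributes at most $2\min\{2^{-j/2},2^{j/2}|a-a'|\}$ to $|\phi(a)-\phi(a')|$. The Hölder norm of $\phi$ is therefore bounded, independently of $m$ and of the signs. But averaging over independent uniform signs gives
$$\mathbb E\|v_\phi\|^2=\sum_{j<m}\sum_l2^{-j}\|v_{\Lambda_{jl}}\|^2\ge m/B^2,$$
which is a contradiction for large $m$. ∎
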